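\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{comment}{Comment}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{PSPACE completeness of approximating the feedback capacity of
irreducible Markov channels without intersymbol interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximating the capacity of a time-invariant Markov channel with perfect
feedback is shown to remain PSPACE-hard when the input has no influence on
the state. For binary input and output, this holds for every fixed additive
error below $1/6$ bit, even if all transition probabilities are at least
inverse polynomial. Conversely, if the state chain is irreducible and
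independent of the input, polynomial space suffices for any fixed error and
any fixed input alphabet. The binary problem is therefore PSPACE-complete
for every fixed error in $(0,1/6)$.
\end{abstract}

\section{Introduction}

This paper determines the complexity of approximating, to a fixed accuracy,
the feedback capacity of a channel whose hidden state is an irreducible
Markov chain that evolves on its own. Such channels are called Markov
channels without intersymbol interference (ISI). They are the usual
finite-state model of fading.

Agarwal \cite{Aga} showed that approximating the feedback capacity of a
Markov channel to within $0.1$ bits is PSPACE-hard. In that construction the
encoder steers the state, the output alphabet grows with the instance, and
the gap comes from exponentially small transition probabilities. All three
features are removed here, and a matching upper bound is proved. Write $N$
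for the number of states and $\X$ for the input alphabet.

\begin{itemize}
\item For channels without ISI, with binary input and output, and with all
transition probabilities at least inverse polynomial in $N$, it is
PSPACE-hard to tell feedback capacity at least $1/3-\epsilon$ from feedback
capacity at most $N^{-\gamma}$. Here $\epsilon>0$ is any constant and
$\gamma>0$ depends on it. With binary input and a larger fixed output
alphabet, $1/3$ can be replaced by any number below $1$ (Theorem~\ref{hard}).
\item For every fixed $\epsilon>0$, the feedback capacity of a channel
without ISI with an irreducible state chain can be computed to within
$\epsilon\log|\X|$ in polynomial space. No bound on the mixing time is
needed (Theorem~\ref{easy}).
\item If the alphabets may grow, approximation to within a fixed fraction,
below one half, of $\log|\X|$ is already PSPACE-complete for channels
$Y_t=f(X_t,Z_{t-1},Z_t)$ with i.i.d.\ noise $Z_t$ (Theorem~\ref{window}).
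\end{itemize}

An encoder that cannot move the state can still affect what it learns about
the state. In the first construction, an encoder that wins a PSPACE-hard
game learns a key. The key allows it to cancel the noise and to learn the
next key, while without the key the channel outputs are almost uniform. For
the upper bound, the encoder repeatedly guesses the history it would have
had if it had known the initial state, and uses feedback to abandon guesses
that perform badly.

The only external complexity result needed is that PSPACE has interactive
proofs, in the form stated in Section~\ref{constr}.

\section{Literature survey}

Papadimitriou and Tsitsiklis \cite{PT} proved that finite-horizon partially
observed Markov decision problems are PSPACE-hard, and \cite{Aga} transfers
this to feedback capacity. Their device of testing one hidden random clause
is used again below. For channels whose state can be steered, stronger
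negative results are known. Elkouss and P\'erez-Garc\'ia \cite{EP} proved
that capacity without feedback cannot be approximated by any algorithm, and
\cite{Aga2} outlines a version with partial state information. Grigorescu,
Boche, Schaefer and Poor \cite{GBSP} proved that feedback capacity is not
Banach--Mazur computable as a function of real channel parameters. Majumdar
\cite{Maj} treats undecidability of the exact threshold problem for unifilar
channels. In these works the next state depends on the input or the output,
so they give no lower bound for the class considered here. By
Theorem~\ref{easy}, approximation is in fact decidable in this class.

For channels without ISI, Permuter, Weissman and Goldsmith \cite{PWG}
expressed the feedback capacity of an indecomposable channel as a limit of
directed informations. Tatikonda and Mitter \cite{TM} gave a dynamic
programming formulation, and Huang, Kav\v{c}i\'c and Ma \cite{HKM} derived
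numerical upper bounds by revealing delayed states. We know of no earlier
complexity classification for this class.

Several tools are borrowed. Interactive proofs were used for
inapproximability of stochastic problems by Condon, Feigenbaum, Lund and
Shor \cite{CFLS}. The constructions use conditional disclosure of secrets
\cite{GIKM}, privacy amplification by hashing \cite{BBR}, and one-time
authentication \cite{WC}. The choice of a time scale in Lemma~\ref{ach}, and
the rule of restarting when performance falls below a target, are adapted
from the local repetition lemma and hidden bandit problem of Feige, Koren
and Tennenholtz \cite{FKT}. The decoding rule there is of the kind used for
individual channels by Lomnitz and Feder \cite{LF}. The iteration in
Lemma~\ref{space} is the Blahut--Arimoto algorithm for directed information
of Naiss and Permuter \cite{NP}.

\section{The result}

The model and the two channels are described first, followed by the lemmas
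and the theorems. Logarithms are to base $2$. Symbols introduced within a
construction or a proof are local to it.

\subsection{Channel constructions and reliable communication}\label{constr}

\paragraph{The model.}
A channel without ISI has $N$ states, a transition matrix $P$, finite
alphabets $\X,\Y$, and a kernel $W(y|x,s)$. It is presented by listing $P$
and $W$ as tables of rational numbers. The states $S_1,S_2,\ldots$ form a
Markov chain with matrix $P$, independent of the message $M$. Given the
whole state sequence, the message and the past, $Y_t$ has law
$W(\cdot|X_t,S_t)$. Neither terminal observes the state. With perfect
feedback, $X_t$ is a function of $(M,Y^{t-1})$.

A rate is achievable if there are codes of that rate, of every large length,
whose average error probability tends to zero. The supremum of achievable
rates is $C$ with feedback and $C^0$ without it. All results hold for every
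law of $S_1$. Put $b=\log|\X|$, and assume $b\ge1$.

Let $w_s(y^n|x^n)$ be the output law for a fixed input string when $S_1=s$.
A \emph{policy} is a sequence of kernels $r(x_t|x^{t-1},y^{t-1})$; their
product is also written $r$. A policy induces the joint law $\mu_r=r\,w_s$
and an output law $Q_r$. Define
\[
 I(r)=\E_r\log\frac{w_s(Y^n|X^n)}{Q_r(Y^n)},\qquad
 C_n(s)=\max_r I(r)\le nb .
\]
Equivalently, $C_n(s)$ is the maximum of $I(U;Y^n)$ over random choices $U$,
independent of the channel, of a deterministic map from past outputs to
inputs. Indeed, every such $U$ induces a policy with $I(r)=I(U;Y^n)$, and
every policy is obtained by drawing its choices in advance. Restricting to
maps that ignore the outputs defines $C_n^0(s)$. When $P$ is irreducible,
with stationary law $\pi$, put
\[
 V_n=\frac1n\sum_s\pi(s)C_n(s),\qquad
 V_n^0=\frac1n\sum_s\pi(s)C_n^0(s).
\]

\paragraph{The game.}
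Let $F$ be a formula in conjunctive normal form with $v$ variables and $m$
clauses. Each variable is marked \emph{random} or \emph{chosen}. The
variables are set in order, the random ones by fair coins and the chosen
ones by a player who sees the earlier values. Call $F$ a
\emph{yes-instance} if some strategy satisfies it with probability $1$, and
a \emph{no-instance} if every strategy satisfies it with probability at most
$1/2$.

Every language in PSPACE has a polynomial-time public-coin interactive proof
with completeness $1$ and soundness error at most $1/2$
\cite{Sha,Shen,FGMSZ}. Apply the Cook--Levin transformation to the final
test of the verifier, and let the auxiliary variables be chosen last. This
shows that distinguishing yes-instances from no-instances is PSPACE-hard.

We always prepend a random variable and then a chosen variable, with clauses
forcing them to be equal. This preserves both kinds of instance. It also
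ensures that a player who does not see the coins wins with probability at
most $1/2$. Dummy variables make $v$ as large as desired.

\paragraph{The first channel.}
Fix a prime power $q$ and an integer $\nu\ge1$, and let $\X=\F_q$ and
$\Y=\F_q^\nu$. Fix a multiple $d$ of $q$ large enough that
\[
 c=\nu(d-d/q-1)-2
\]
is positive. Constants in $O(\cdot)$ may depend on $q,\nu,d$. For a positive
integer $\lambda$ put
\begin{gather*}
 k=d^2\lambda,\qquad \kappa=(c+2+\nu d)k-1,\qquad R=4m\lambda,\\
 L_0=1+\kappa R(2v+m),\qquad L=L_0+2^\lambda(d+c)k .
\end{gather*}
Take the least $\lambda$ with $L_0\le2^{\lambda/2}$. Then $2^\lambda$ is
polynomial in $v+m$, and $\lambda\to\infty$ as $v\to\infty$.

Time is divided into \emph{frames} of $L$ uses. At the first use of a frame
the channel is in a distinguished state $s_0$ and outputs $0$. A test phase
of $L_0-1$ uses and a transmission phase follow. All draws described below
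are uniform and independent.

The \emph{test phase} consists of $\kappa$ groups of $R$ rounds. It uses
only the first output coordinate, the others being zero. At the start of a
round the channel draws a \emph{hidden clause} of $F$ and a \emph{share} in
$\F_q$. It then spends two uses on each variable, in order.
\begin{enumerate}
\item It outputs a fair bit. If the variable is random, this bit is its
value.
\item If the variable is chosen, its value is $1$ when the current input is
nonzero and $0$ otherwise. For either kind of variable, the channel outputs
the share if the value satisfies the hidden clause, and a fresh element of
$\F_q$ otherwise.
\end{enumerate}
The last $m$ uses of the round announce the hidden clause in unary.

The shares within each group are added. The $\kappa$ sums form the
\emph{secret}. It is read as a \emph{key} $a\in\F_q^k$ together with the
$(c+1+\nu d)k-1$ diagonals of a Toeplitz matrix $H$ having $(c+1)k$ rows and
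$\nu dk$ columns.

The \emph{transmission phase} consists of $2^\lambda$ stages, all using the
same $H$. In a stage with key $a$, the channel draws $u_{ij}\in\F_q^\nu$ for
$1\le i\le k$ and $1\le j\le d$. Regarding $u$ as a vector of length
$\nu dk$, it sets
\[
 (a',z)=Hu,\qquad a'\in\F_q^k,\quad z\in\F_q^{ck}.
\]
The stage begins with $dk$ \emph{query} uses, one for each pair $(i,j)$. The
output is $u_{ij}$ if the input equals $a_i$, and a fresh element of
$\F_q^\nu$ otherwise. Then come $ck$ \emph{data} uses. At the $t$-th of
these, the first output coordinate is the input plus $z_t$, and the other
coordinates are fresh. The next stage has key $a'$.

The state records the position in the frame, the hidden clause, the share,
the latest fair bit, $\kappa$ symbols for the secret (partial sums at first,
and later $H$ and the current key), and $u$. These registers are cleared at
$s_0$. \emph{No register depends on an input or an output}, so the channel
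has no ISI. Its number of states satisfies
\begin{equation}\label{size}
 2^\lambda\le L\le N\le 2mL\,q^{\kappa+\nu dk+1}=2^{O(\lambda)} .
\end{equation}
Its tables can be written down in time polynomial in $v+m$, and their
entries have denominators $2^{O(\lambda)}$.

\paragraph{The second channel.}
This channel asks the encoder to carry the state of an automaton, in
encrypted and authenticated form. Put $R=2m(v+m)$, $T=(Rv)^2$ and $L=Rv+T$.

At each step the automaton receives a bit $x$, a coin $y$ and a clause index
$i$. From its initial state $a_0$ it plays the game $R$ times, one variable
per step, using $x$ for a chosen variable and $y$ for a random one. The
index received at the first step of a game is the hidden clause of that
game. The automaton then waits $T$ steps and returns to $a_0$. The waiting
states are \emph{open} if all $R$ hidden clauses were satisfied. No other
state is open.

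A position, a clause and two flags describe the state, so there are at most
$4mL$ states. Identify them with elements of a field $\F$ of characteristic
$2$ with $L^3\le|\F|<2L^3$. Other field elements are read as $a_0$.

Fix an integer $j\ge1$. The noise variables
$Z_t=(p_t,\alpha_t,\beta_t,y_t,i_t)$ are independent and uniform on
$\F^3\times\{0,1\}\times\{1,\ldots,m\}$. An input consists of a bit $x$, a
restart flag, a pair $(e,\tau)\in\F^2$, and data $D\in\F^j$. The
\emph{current automaton state} at time $t$ is
\[
 a=\begin{cases}
 e-p_{t-1}&\text{if the flag is off and }\tau=\alpha_{t-1}e+\beta_{t-1},\\
 a_0&\text{otherwise.}
 \end{cases}
\]
Let $a'$ be its successor on $(x,y_t,i_t)$, and put
\[
 e_t=a'+p_t,\qquad \tau_t=\alpha_te_t+\beta_t,\qquad O_t=(y_t,e_t,\tau_t).
\]
The output is $(O_t,D)$ if $a$ is open, and $(O_t,0)$ otherwise. Thus
$Y_t=f(X_t,Z_{t-1},Z_t)$ for a table $f$ of polynomial size. The channel
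state $S_t=(Z_{t-1},Z_t)$ is an irreducible chain independent of the input.

\subsection{Lemmas, theorems and proofs}

The first two lemmas concern one frame of the first channel, started in
$s_0$.

\begin{lemma}\label{yes}
If $F$ is a yes-instance, an encoder with feedback can send $2^\lambda ck$
symbols of $\F_q$ in one frame without error.
\end{lemma}

\begin{proof}
The encoder plays a winning strategy in every round. Once the hidden clause
is announced, it finds a variable that satisfied the clause and reads the
share from the corresponding output. It therefore learns $H$ and the first
key. Knowing the key of a stage, it answers every query correctly, observes
$u$, and computes $a'$ and $z$. It subtracts $z_t$ from the $t$-th message
symbol, and enters the next stage knowing its key.
\end{proof}

\begin{lemma}\label{no}
Fix a deterministic encoder. Suppose that $F$ is a no-instance or that the
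encoder ignores the outputs. Then the output string of the transmission
phase is within total variation distance $3\cdot2^{-\lambda}$ of uniform.
\end{lemma}

\begin{proof}
Call a round \emph{missed} if its hidden clause is not satisfied. Since the
encoder is deterministic, this is a property of the outputs.

Condition on the earlier rounds. Compare a round with a modified round in
which step 2 always outputs a fresh symbol. In the modified round the
encoder acts as a randomized player, independent of the hidden clause. It
fails to satisfy $F$ with probability at least $1/2$, so the round is missed
with probability at least $1/(2m)$. An output string of a missed round has
the same probability in the true round as in the modified one, for every
value of the share. Hence the true round is also missed with probability at
least $1/(2m)$.

The joint probability of the shares and the test outputs is a product over
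rounds, each factor involving one share. The factor of a missed round does
not depend on its share. Given the test outputs, the shares are therefore
independent, and those of missed rounds are uniform. So the secret is
conditionally uniform whenever every group contains a missed round. This
fails with probability at most
\[
 \kappa\bigl(1-\tfrac1{2m}\bigr)^R\le\kappa e^{-2\lambda}\le2^{-\lambda}.
\]
At a cost of $2^{-\lambda}$ in total variation, we may assume that $(H,a)$
is uniform and independent of the test outputs.

Now consider a stage at whose start $(H,a)$ is uniform and independent of
all earlier outputs, and condition on those outputs. Let $O$ be the string
of query outputs. Given $(H,a)$, each query output is uniform given the
preceding ones, whether or not the input is correct. Thus $O$ is uniform and
independent of $(H,a)$, and the query inputs are functions of $O$.

Let $J$ be the set of queries answered incorrectly. Given $O$, its size is a
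sum of $k$ independent terms, one for each $a_i$. Each term lies in $[0,d]$
and has mean $d-d/q$. Hoeffding's inequality gives
\[
 \Pr\bigl(|J|<(d-d/q-1)k\bigr)\le e^{-2k/d^2}=e^{-2\lambda}.
\]
Outside this event, $J$ indexes at least $(c+2)k$ columns of $H$.

The set $J$ is a function of $(O,a)$, so it is independent of $H$. For a
fixed nonzero row vector $\xi$, the vector $\xi H$ is uniform: using the
last nonzero entry of $\xi$, each successive coordinate of $\xi H$ involves
a new diagonal of $H$. By a union bound over $\xi$, a fixed set of at least
$(c+2)k$ columns fails to have full row rank with probability at most
$q^{(c+1)k-(c+2)k}=q^{-k}$.

Given $(O,H,a)$, the vectors $u_{ij}$ with $(i,j)\in J$ are independent and
uniform. When their columns have full row rank, $Hu$ is conditionally
uniform. Hence $(O,H,a',z)$ is within
$e^{-2\lambda}+q^{-k}\le2\cdot4^{-\lambda}$ of uniform.

Given $O$ and the fresh coordinates of the data outputs, the map from $z$ to
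their first coordinates is a triangular bijection. So $H$, $a'$ and all
outputs of the stage are jointly within $2\cdot4^{-\lambda}$ of uniform. Up
to this error, the hypothesis holds again at the next stage. Adding the
errors of the $2^\lambda$ stages and of the test phase proves the lemma.
\end{proof}

The next three lemmas apply to every channel without ISI with irreducible
$P$. The first is a standard converse.

\begin{lemma}\label{conv}
For every $n$, $C\le V_n+(\log N)/n$ and $C^0\le V_n^0+(\log N)/n$.
\end{lemma}

\begin{proof}
Take a code of length $n'$. Given $Y^{t-1}$ and $S_t$, the message selects
an encoder for the next $n$ uses and is independent of the future randomness
of the channel. Therefore
\[
 I(M;Y_t^{t+n-1}|Y^{t-1})\le\log N+I(M;Y_t^{t+n-1}|Y^{t-1},S_t)
 \le\log N+\E\,C_n(S_t).
\]
Sum over $1\le t\le n'-n+1$. By the chain rule, the left sides add to at
least $nI(M;Y^{n'})-2n^2\log|\Y|$. The time averages of the laws of $S_t$
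converge to $\pi$. Divide by $nn'$, let $n'\to\infty$, and apply Fano's
inequality. Without feedback the selected encoder ignores the outputs, and
$C_n^0$ replaces $C_n$.
\end{proof}

The quantity $V_n$ presumes that the initial state of each block is known.
The next lemma removes that knowledge, at a block length that does not
depend on the entries of $P$ or $W$.

\begin{lemma}\label{ach}
Let $h\ge2$ be an integer, $K=2Nh^{11}$ and $n=K^{h^8+1}$. Then
$C\ge V_n-15b/h$.
\end{lemma}

\begin{proof}
\emph{Step 1: a reference experiment.}
Draw $S_1$ from $\pi$, set $Y_0=S_1$, and run for $n$ uses a policy
attaining $C_n(S_1)$. Let $\Gamma$ be the law of this experiment. For $t<t'$
define
\[
 \iota(t,t')=\sum_{i=t+1}^{t'}
 \log\frac{\Gamma(Y_i|X^i,Y_0^{i-1})}{\Gamma(Y_i|Y_0^{i-1})}.
\]
Then $\E\,\iota(0,n)=nV_n$. Call $\iota(t,t')/((t'-t)b)$ the \emph{density}
of the interval $(t,t']$.

Write $\iota=\iota(t,t')$ and $d=t'-t$. Successive conditioning gives
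$\E\,2^{-\iota}\le1$. The product of the numerators in $2^\iota$ is a
mixture over $s$ of $w_s(Y_{t+1}^{t'}|X_{t+1}^{t'})$. It is therefore at
most $\sum_{s,x^d}w_s(Y_{t+1}^{t'}|x^d)$, and this gives
$\E\,2^\iota\le N|\X|^d$.

Consequently the distance of $\iota$ from $[0,db+\log N]$ exceeds $z$ with
probability at most $2^{1-z}$. Its second moment is at most
$4/(\ln2)^2<9$. Since $K\ge h(\log N+3)$, the density $g$ of any interval of
length at least $K$ satisfies
\begin{equation}\label{mom}
 \E g^2\le4,\qquad \E(g-1)^+\le1/h .
\end{equation}

\emph{Step 2: a time scale.}
For $1\le e\le h^8+1$, partition $\{1,\ldots,n\}$ into consecutive intervals
of length $K^e$. Let $G_e$ be the density of the interval containing an
independent uniformly random time. Then $G_{e+1}$ is the conditional
expectation of $G_e$ given the experiment and the interval of length
$K^{e+1}$. Hence
\[
 \sum_{e=1}^{h^8}\E(G_e-G_{e+1})^2\le\E G_1^2\le4 ,
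\]
and some $e\le h^8$ has $\E|G_e-G_{e+1}|\le2h^{-4}$.

Put $\ell=K^e$. Call the intervals of length $K\ell$ \emph{windows}, and
their $K$ subintervals of length $\ell$ \emph{slots}. For a window, let
$g_1,\ldots,g_K$ be the slot densities, $\bar g$ their mean, and
$\Delta=K^{-1}\sum_j|g_j-\bar g|$. Averaging over windows shows that some
window satisfies
\begin{equation}\label{win}
 \E\bar g-2h^3\,\E\Delta\ge V_n/b-4/h .
\end{equation}
Fix this window, and let $t_j$ be the time just before its $j$-th slot.

\emph{Step 3: the encoder.}
The actual channel is used in \emph{cycles} of $K$ slots of length $\ell$.
An \emph{attempt} starting in slot $j$ works as follows. Fictitious outputs
$y_0^{t_j}$ are drawn from $\Gamma$; they are common to all messages. Each
message draws its own fictitious inputs from $\Gamma(x^{t_j}|y_0^{t_j})$.
Its subsequent inputs are generated by the reference policy, applied to the
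fictitious history followed by the inputs and actual outputs of the attempt.

The \emph{score} of the attempt after $i$ slots is $\iota(t_j,t_j+i\ell)$,
evaluated on this combined history. It is $-\infty$ if the history has
probability zero under $\Gamma$, and it is $0$ for $i=0$.

All draws, including the randomization of the policy, are made in advance,
afresh for each cycle and starting slot. Given the common fictitious
outputs, the draws of different messages are independent. Together they form
a random codebook. For any fixed fictitious and actual outputs, averaging
over the draws of one message gives
\begin{equation}\label{one}
 \E\,2^{\text{score}}\le1 .
\end{equation}
Indeed, the average of the product of the numerators is
$\Gamma(y_{t_j+1}^{t_j+i\ell}|y_0^{t_j})$, which is the product of the
denominators. This does not require the fictitious history to have any
relation to the actual state.

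In each cycle the encoder keeps a \emph{target} $a$, initially $1$, and
starts an attempt in the first slot. The attempt \emph{fails} the first time
that, after $i$ of its slots, its score is below $ai\ell b$. The last of
these slots is then \emph{discarded}, and a new attempt starts in the next
slot. After every
\[
 J=2Nh^9=K/h^2
\]
failures the target is lowered by $1/h$, but never below $0$. Each slot that
is not discarded earns a \emph{credit} $a\ell b$, where $a$ is the target in
force. The total credit is at most the sum of the scores of the attempts,
each stopped before its discarded slot, if it has one.

\emph{Step 4: the expected credit.}
Let $\sigma$ be a possible state sequence for a cycle, and let $\sigma_j$ be
its first state in slot $j$. Let $\Psi(\sigma)$ be the expected credit given
$\sigma$, divided by $K\ell b$.

For $a\in\{1/h,2/h,\ldots,1\}$, let $E_j(a)$ be the event in the reference
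experiment that
\[
 g_j+\cdots+g_{j'}\ge a(j'-j+1)\quad\text{for all }j\le j'\le K .
\]
Let $p_j(a,\sigma)$ be its probability under $\Gamma$, given that the states
in slots $j,\ldots,K$ agree with $\sigma$.

Given $\sigma$ and the earlier part of the cycle, an attempt started in slot
$j$ with target $a$ never fails with probability at least
$\pi(\sigma_j)p_j(a,\sigma)$. To see this, append to its fictitious history
a fictitious state drawn from $\Gamma(S_{t_j+1}|x^{t_j},y_0^{t_j})$. This
state equals $\sigma_j$ with probability $\pi(\sigma_j)$. On that event the
fictitious history has law $\Gamma(\cdot|S_{t_j+1}=\sigma_j)$. Because the
state chain is autonomous, this is also its reference law given all the
states in slots $j,\ldots,K$. The continuation is generated by the same
policy and the same $W$ in both experiments, which proves the claim.

Put $\eta=h^{-4}$. Call slot $j$ \emph{bad} for $(a,\sigma)$ if
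$\pi(\sigma_j)p_j(a,\sigma)<\eta^2/N$. Let $B(a,\sigma)$ be the number of
bad slots, and set $B(0,\sigma)=0$.

Suppose $a>0$ and $B(a,\sigma)\le J/2$. For the target to fall below $a$,
the first $J/2$ attempts with target $a$ that start in slots that are not
bad must all fail. This has probability at most
\[
 (1-\eta^2/N)^{J/2}\le e^{-h}\le1/h .
\]
If the target does not fall below $a$, at most $hJ=K/h$ slots are discarded.
Thus $\Psi(\sigma)\ge a(1-1/h)^2\ge a-2/h$. It follows that, for every
$\sigma$ and every $a\in\{0,1/h,\ldots,1\}$,
\begin{equation}\label{psi}
 \Psi(\sigma)\ge a-2/h-2B(a,\sigma)/J ,
\end{equation}
since the right side is negative in the remaining cases.

Now let $\sigma$ be the state sequence of the reference window. It has the
same law as the states of a cycle started from $\pi$. Let $\alpha$ be the
largest element of $\{0,1/h,\ldots,1\}$ not exceeding $\bar g-1/h$, or $0$
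if there is none. Then $\alpha\ge\min(\bar g,1)-2/h$, so \eqref{mom} gives
$\E\alpha\ge\E\bar g-3/h$. When $\alpha>0$, a slot $j$ that is bad for
$(\alpha,\sigma)$ is of one of three kinds.
\begin{enumerate}
\item $\pi(\sigma_j)<\eta/N$. This has probability at most $\eta$.
\item $E_j(\alpha)$ holds but $p_j(\alpha,\sigma)<\eta$. For each fixed $a$,
the event that $E_j(a)$ holds and $p_j(a,\sigma)<\eta$ has probability at
most $\eta$. So this kind has probability at most $h\eta$.
\item $E_j(\alpha)$ fails. Such a slot begins a run of slots whose mean
density is below $\bar g-1/h$. Working from left to right, cover all such
slots by disjoint runs of this type. Each run contributes at least $1/h$
times its length to $\sum_j|g_j-\bar g|$. So there are at most $hK\Delta$
slots of this kind.
\end{enumerate}
Hence $\E B(\alpha,\sigma)\le K(h\,\E\Delta+2h\eta)$. Substitute $a=\alpha$
in \eqref{psi}, take expectations, and use \eqref{win}:
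\begin{equation}\label{credit}
 \E\Psi\ge\E\bar g-5/h-2h^3\,\E\Delta-4h^3\eta\ge V_n/b-13/h .
\end{equation}

\emph{Step 5: the decoder.}
Use $T$ cycles. After each one, insert an idle use with probability $1/2$,
the coins being part of the codebook. The states at the starts of the cycles
form a Markov chain with matrix $(P^{K\ell}+P^{K\ell+1})/2$. This chain is
irreducible even if $P$ is periodic, and its stationary law is $\pi$.

The credit of a cycle and the next starting state depend on the past only
through the present starting state. By the ergodic theorem, for any $\xi>0$
the total credit is at least
\[
 \theta=TK\ell b(\E\Psi-\xi)
\]
with probability tending to $1$.

Any of the $2^{KT}$ possible sets of discarded slots determines a division
into attempts, and hence a total score for each message. The decoder accepts
a message if its total score is at least $\theta$ for some such set. The
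transmitted message is accepted with probability tending to $1$.

Given the common draws, the draws of another message are independent of the
outputs, and independent between attempts. By \eqref{one}, Markov's
inequality and a union bound, that message is accepted with probability at
most $2^{KT-\theta}$. The total length is at most $T(K\ell+1)$. Letting
$\xi\to0$, and fixing a codebook with at most the average error, gives
\[
 C\ge\frac{K\ell b\,\E\Psi-K}{K\ell+1}\ge b\,\E\Psi-2b/h .
\]
Together with \eqref{credit}, this proves the lemma.
\end{proof}

\begin{lemma}\label{space}
The number $V_n$ can be computed to within $2b/h$ in space polynomial in
$n$, $h$ and the size of the channel description.
\end{lemma}

\begin{proof}
The law $\pi$ is found by linear algebra. Fix $s$, write $w=w_s$, and
consider only histories with $w>0$. The values of $w$, and its one-step
conditional probabilities, are rationals computable in polynomial time.

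Let $r_0$ be the uniform policy. Given a strictly positive policy $r_k$,
with joint law $\mu_k$ and output law $Q_k$, define
\begin{align*}
 U_n(x^n,y^n)&=\log\bigl(w\,r_k/Q_k\bigr),\\
 A_t(x^t,y^{t-1})&=\sum_{y_t}w(y_t|x^t,y^{t-1})\,U_t(x^t,y^t),\\
 U_{t-1}(x^{t-1},y^{t-1})&=\log\sum_{x_t}2^{A_t(x^t,y^{t-1})},\\
 \log r_{k+1}(x_t|x^{t-1},y^{t-1})&=A_t-U_{t-1},
\end{align*}
and let $u_k=U_0$.

For every policy $r$ we have $\E_rU_t=\E_rA_t$. Telescoping gives
$\E_rU_n-u_k=\E_r\log r_{k+1}$. Evaluating $\E_r(U_n-\log r)$ in two ways
now yields
\[
 u_k-D(\mu_r\|\mu_{k+1})=I(r)+D(Q_r\|Q_k)-D(\mu_r\|\mu_k).
\]
With $r=r_{k+1}$, data processing gives $u_k\le C_n(s)$. With an optimal
policy, of joint law $\mu^*$, the identity gives
\[
 u_k\ge C_n(s)-D(\mu^*\|\mu_k)+D(\mu^*\|\mu_{k+1}).
\]
Since $D(\mu^*\|\mu_0)\le nb$, the mean of $u_0,\ldots,u_{h-1}$ is within
$nb/h$ of $C_n(s)$.

It remains to evaluate this mean. Work with the quantities $U_t$, $A_t$,
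$\log r_k(x_t|\cdot)$ and $\log Q_k$. They are defined by a recursion of
depth $O(hn)$ using three operations: a signed sum of at most $n+2$ terms, a
convex combination, and $(z_i)\mapsto\log\sum_i2^{z_i}$. Each operation
multiplies the largest error by at most $n+2$. It multiplies the largest
magnitude by at most $n+2$, up to an additive polynomial. So polynomially
many bits before and after the binary point suffice for a final error of at
most $1/h$.

A sum with exponentially many terms is accumulated one term at a time, with
polynomially many guard bits. For the third operation, the largest $z_i$ is
found in a first pass and factored out. A depth-first evaluation then stores
one history and a few numbers at each level, and uses polynomial space.
\end{proof}

\begin{lemma}\label{second}
Fix $j$. For the second channel, as $v\to\infty$,
\[
 C\ge\bigl(\tfrac j{j+2}-o(1)\bigr)\log|\X|
\]
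if $F$ is a yes-instance, and $C=o(1)$ if $F$ is a no-instance.
\end{lemma}

\begin{proof}
Call the input at time $t+1$ \emph{faithful} if its flag is off and its pair
is $(e_t,\tau_t)$.

For a yes-instance, the encoder restarts once, is faithful thereafter, and
wins every game. It sends $Tj\log|\F|$ bits in every $L$ uses without error.
Since $T/L\to1$ and $\log|\X|=(j+2)\log|\F|+2$, the first claim follows.

For a no-instance, put $n=L^2$, and fix $S_1=(Z_0,Z_1)$ and a deterministic
encoder. For $t\ge2$, given $Z_0,\ldots,Z_{t-1}$, the map
$Z_t\mapsto(O_t,\alpha_t,i_t)$ is a bijection. These triples are therefore
independent and uniform. The input at time $t+1$ is a function of
$Z_0,\ldots,Z_{t-1},O_t$, and all of these are independent of $\alpha_t$.

An unfaithful input with the flag off passes the check only if $e\ne e_t$
and $\tau-\tau_t=\alpha_t(e-e_t)$. This has probability at most $1/|\F|$.
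So, except with probability $n/|\F|$, every unfaithful input at times
$3,\ldots,n$ restarts the automaton. In that case the current state is $a_0$
at some time between $3$ and $L+2$. Any later open state requires a
\emph{success}: a visit to $a_0$ at a time $t\ge3$, followed by $R$ games
played faithfully in which all hidden clauses are satisfied.

Condition on $Z_0,\ldots,Z_{t-1}$, and suppose the current state at time $t$
is $a_0$. Feed the encoder the outputs $(O_t,0),(O_{t+1},0),\ldots$. This
defines a play of $R$ games that is independent of the hidden clauses, and
that agrees with the true play as long as the inputs are faithful. In each
game, given the earlier ones, the hidden clause is unsatisfied with
probability at least $1/(2m)$. A success starting at $t$ thus has
probability at most $(1-1/(2m))^R\le e^{-(v+m)}$.

It follows that the outputs at times $L+3,\ldots,n$ equal $(O_t,0)$, except
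with probability at most
\[
 \delta=n/|\F|+ne^{-(v+m)}\le1/L+L^2e^{-(v+m)} .
\]
The law of $(O_2,\ldots,O_n)$ does not depend on the encoder. By Fano's
inequality,
\[
 C_n(s)\le(L+2+\delta n)\log|\Y|+1
\]
for every $s$. Here $\log|\Y|$ and $\log N$ are $O(\log L)$, and $L$ is
polynomial in $v+m$. Lemma~\ref{conv} gives $C=o(1)$.
\end{proof}

\begin{thm}\label{hard}
Fix a prime power $q$ and an integer $\nu\ge1$, and put
\[
 \rho=\frac{\nu(q-1)}{\nu(q-1)+q}\,\log q .
\]
For every $\epsilon\in(0,\rho)$ there is $\gamma>0$ such that it is
PSPACE-hard to distinguish
\[
 C\ge\rho-\epsilon\qquad\text{from}\qquad C\le N^{-\gamma}
\]
among channels without ISI with $|\X|=q$ and $|\Y|=q^\nu$. This holds even
if $C^0\le N^{-\gamma}$ and every entry of $P$ and $W$ is a positive
rational with denominator at most $N^{1/\gamma}$.

In particular, for binary input and output, approximating $C$ to within any
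fixed error below $1/6$ bit is PSPACE-hard.
\end{thm}

\begin{proof}
As $d\to\infty$, $\frac c{c+d}\log q\to\rho$. Fix $d$ so that this quantity
is at least $\rho-\epsilon/3$, and fix $h\ge2$ with
$15(\log q)/h\le\epsilon/3$. Build the first channel from $F$, and let $n$
be the length in Lemma~\ref{ach}. It is polynomial in $N$ and at least
$L^2$.

From any initial state $s$, the first $n$ uses consist of whole frames and
at most $2L$ other uses. Each whole frame starts afresh in $s_0$. For a
yes-instance, Lemma~\ref{yes} therefore gives
\begin{equation}\label{lo}
 C_n(s)/n\ge\rho-\epsilon/3-O(2^{-\lambda/2}).
\end{equation}

By coupling and Fano's inequality, a law within $\delta$ of uniform on a set
of size $A$ has entropy at least $(1-\delta)\log A-1$. Under either
hypothesis of Lemma~\ref{no}, the mutual information between a random
encoder and the outputs of one frame is thus at most
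\[
 (L_0+3\cdot2^{-\lambda}L)\log|\Y|+1=O(2^{-\lambda/2})L .
\]
This also holds conditionally on earlier outputs. By the chain rule,
\begin{equation}\label{up}
 C_n^0(s)/n=O(2^{-\lambda/2})\ \text{ always},\qquad
 C_n(s)/n=O(2^{-\lambda/2})\ \text{ for a no-instance}.
\end{equation}

Now put $\theta=n^{-2}$. Replace each entry of $P$ by $(1-\theta)P+\theta/N$
and each entry of $W$ by $(1-\theta)W+\theta/|\Y|$. For the same initial
state and encoder, the old and new output strings $Y^n,\tilde Y^n$ can be
coupled to agree with probability at least $1-2n\theta$. Hence
\[
 |I(U;Y^n)-I(U;\tilde Y^n)|
 \le\max\{H(Y^n|\tilde Y^n),H(\tilde Y^n|Y^n)\}\le1+2\log|\Y| .
\]
So \eqref{lo} and \eqref{up} hold for the new channel, for every $s$.

Its chain is irreducible, and Lemmas~\ref{conv} and~\ref{ach} apply. For
large $\lambda$ they give $C\ge\rho-\epsilon$ for a yes-instance,
$C\le2^{-\lambda/3}$ for a no-instance, and $C^0\le2^{-\lambda/3}$ in both
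cases. By \eqref{size}, a small enough constant $\gamma$ gives the stated
bounds on the capacities and the denominators. The construction takes
polynomial time. Finally, $\rho=1/3$ when $q=2$ and $\nu=1$.
\end{proof}

\begin{thm}\label{easy}
For every fixed $\epsilon>0$, the feedback capacity of a channel without ISI
with an irreducible state chain can be computed to within $\epsilon\log|\X|$
in polynomial space. Consequently, for such channels with $|\X|=q$ and
$|\Y|=q^\nu$, approximation to within any fixed error in $(0,\rho/2)$ is
PSPACE-complete, where $q,\nu,\rho$ are as in Theorem~\ref{hard}.
\end{thm}

\begin{proof}
Take $h=\max(2,\lceil17/\epsilon\rceil)$ and $n$ as in Lemma~\ref{ach}. For
fixed $\epsilon$, $n$ is polynomial in $N$. Lemmas~\ref{conv} and~\ref{ach}
give $|C-V_n|\le15b/h$, and Lemma~\ref{space} computes $V_n$ to within
$2b/h$. Hardness is Theorem~\ref{hard}.
\end{proof}

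\begin{thm}\label{window}
Fix $\epsilon\in(0,1/2)$. Consider channels $Y_t=f(X_t,Z_{t-1},Z_t)$, where
the $Z_t$ are i.i.d.\ uniform on a finite set, $f$ is given as a table, and
the alphabets are part of the input. Distinguishing
$C\ge(1-\epsilon)\log|\X|$ from $C\le\epsilon$ is PSPACE-complete.
\end{thm}

\begin{proof}
Hardness follows from Lemma~\ref{second} with a fixed $j>2/\epsilon$.
Membership follows from Theorem~\ref{easy}, because the two cases differ by
at least $(1-2\epsilon)\log|\X|$.
\end{proof}

\section{Comments}

\begin{comment}
The answer $\frac12\log|\X|$ is always within $\frac12\log|\X|$ of the
capacity. Since $\rho\to\log q$ as $\nu\to\infty$, Theorem~\ref{hard} shows
that every smaller fixed error is PSPACE-hard, for $|\X|=q$ and a suitable
fixed output alphabet. Already for binary input and output, the theorem also
gives hardness of approximation within a factor that is a small fixed power
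of $N$.
\end{comment}

\begin{comment}
The channels of Theorem~\ref{hard} have $C^0\le N^{-\gamma}$ in both cases.
So it is PSPACE-hard to decide whether feedback adds almost $1/3$ bit or
almost nothing to the capacity of a binary channel without ISI.
\end{comment}

\begin{comment}
Without feedback, a standard argument shows that the problem is easy for
fixed alphabets, fixed error $\epsilon$ and an irreducible aperiodic chain.
Let $A_n=\max I(X^n;Y^n)$ with $S_1$ drawn from $\pi$, so that
$C^0=\lim A_n/n$ \cite[Section 4.6]{Gal}. Independent inputs give
$A_{n+n'}\ge A_n+A_{n'}$. Given the inputs, two adjacent output blocks share
at most $\log N$ bits of information, so $A_{n+n'}\le A_n+A_{n'}+\log N$.
Thus $0\le C^0-A_n/n\le(\log N)/n$. For $n=O(\epsilon^{-1}\log N)$ the block
channel has polynomial size, and the Blahut--Arimoto algorithm approximates
$A_n$ in polynomial time.
\end{comment}

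\begin{comment}
The range of dependence in Theorem~\ref{window} is the least possible unless
$\mathrm P=\mathrm{PSPACE}$. If $f$ does not involve $Z_{t-1}$, the channel
is memoryless, and its capacity can be approximated in polynomial time.
\end{comment}

\section{Importance of the result}

The reduction in \cite{Aga} suggests that feedback capacity is hard because
the encoder must control a hidden state. The results above show that control
is not needed. The choice of what to observe about an autonomous state is
enough, even for binary channels whose probabilities could be written in
unary.

They also isolate the role of feedback. For irreducible aperiodic channels
without ISI, with binary alphabets and error $0.1$, capacity is approximable
in polynomial time without feedback, and the problem is PSPACE-complete with
it. The uncomputability of approximation known for general finite-state
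channels does not arise in this class.

\section{Recap and research directions}

For irreducible Markov channels without ISI, approximating the feedback
capacity to a fixed fraction of $\log|\X|$ was shown to be in PSPACE. It was
shown to be PSPACE-hard for binary input and output at every error below
$1/6$ bit, and also for noise with dependence of range one when the
alphabets may grow.

The degree of the polynomial in Theorem~\ref{easy} grows with $1/\epsilon$.
It is left open whether space polynomial in both the channel size and
$1/\epsilon$ suffices. This would follow if the block length in
Lemma~\ref{ach} could be made polynomial in $N$ and $h$.

It is also left open whether $1/6$ is the largest error threshold for
hardness with binary input and output, and whether hardness survives when
the receiver observes the state.

\begin{thebibliography}{99}

\bibitem{Aga} M. Agarwal, PSPACE hardness of approximating the capacity of
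time-invariant Markov channels with perfect feedback, \emph{Commun. Inf.
Syst.} 17(4), 2017. arXiv:1703.08625.

\bibitem{Aga2} M. Agarwal, Non-existence of certain kind of finite-letter
mutual information characterization for a class of time-invariant Markoff
channels, arXiv:1804.05977, 2018.

\bibitem{BBR} C. H. Bennett, G. Brassard and J.-M. Robert, Privacy
amplification by public discussion, \emph{SIAM J. Comput.} 17(2), 1988.

\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund and P. Shor, Random
debaters and the hardness of approximating stochastic functions, \emph{SIAM
J. Comput.} 26(2), 1997.

\bibitem{EP} D. Elkouss and D. P\'erez-Garc\'ia, Memory effects can make the
transmission capability of a communication channel uncomputable,
\emph{Nature Commun.} 9, 2018.

\bibitem{FKT} U. Feige, T. Koren and M. Tennenholtz, Chasing ghosts:
competing with stateful policies, \emph{Proc. FOCS}, 2014. arXiv:1407.7635.

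\bibitem{FGMSZ} M. F\"urer, O. Goldreich, Y. Mansour, M. Sipser and
S. Zachos, On completeness and soundness in interactive proof systems,
\emph{Advances in Computing Research} 5, 1989.

\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable
Communication}, Wiley, 1968.

\bibitem{GIKM} Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin,
Protecting data privacy in private information retrieval schemes,
\emph{J. Comput. Syst. Sci.} 60(3), 2000.

\bibitem{GBSP} A. Grigorescu, H. Boche, R. F. Schaefer and H. V. Poor,
Capacity of finite state channels with feedback: algorithmic and
optimization theoretic properties, \emph{Proc. ISIT}, 2022.
arXiv:2201.11639.

\bibitem{HKM} X. Huang, A. Kav\v{c}i\'c and X. Ma, Upper bounds on the
capacities of noncontrollable finite-state channels with/without feedback,
\emph{IEEE Trans. Inf. Theory} 58(8), 2012.

\bibitem{LF} Y. Lomnitz and M. Feder, Communication over individual
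channels, \emph{IEEE Trans. Inf. Theory} 57(11), 2011.

\bibitem{Maj} A. Majumdar, Shannon meets G\"odel--Tarski--L\"ob:
undecidability of Shannon feedback capacity for finite-state channels,
arXiv:2603.17317, 2026.

\bibitem{NP} I. Naiss and H. H. Permuter, Extension of the Blahut--Arimoto
algorithm for maximizing directed information, \emph{IEEE Trans. Inf.
Theory} 59(1), 2013.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis, The complexity of
Markov decision processes, \emph{Math. Oper. Res.} 12(3), 1987.

\bibitem{PWG} H. H. Permuter, T. Weissman and A. J. Goldsmith, Finite state
channels with time-invariant deterministic feedback, \emph{IEEE Trans. Inf.
Theory} 55(2), 2009.

\bibitem{Sha} A. Shamir, IP = PSPACE, \emph{J. ACM} 39(4), 1992.

\bibitem{Shen} A. Shen, IP = PSPACE: simplified proof, \emph{J. ACM} 39(4),
1992.

\bibitem{TM} S. Tatikonda and S. Mitter, The capacity of channels with
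feedback, \emph{IEEE Trans. Inf. Theory} 55(1), 2009.

\bibitem{WC} M. N. Wegman and J. L. Carter, New hash functions and their use
in authentication and set equality, \emph{J. Comput. Syst. Sci.} 22(3),
1981.

\end{thebibliography}

\end{document}
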